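\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{On the Stationary and Grim Equilibria\\of a Discounted Duel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Kehagias's \emph{discounted static duel}, in which two players, with
hit probabilities strictly between zero and one, may fire at each other in every
round and are paid only for staying alive. We give a short, self-contained proof
of his equilibrium results by comparing the terms of a single series. The
stationary Nash equilibria are exactly ``nobody shoots'' and ``both always
shoot''. A common shooting schedule, enforced by grim strategies, is an
equilibrium if and only if one inequality holds for each player at each
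non-shooting round. It follows that grim early shooting is an equilibrium for
every discount factor, and that grim late shooting (starting after the first
round) never is. We also obtain the exact parameter range in which grim periodic
shooting is an equilibrium.
\end{abstract}

\section{Introduction\label{sec01}}

In the \emph{discounted static duel}, two players decide simultaneously, round
after round, whether to fire at each other. A shot by $P_n$ is fatal with
probability $p_n\in(0,1)$. Each player earns one unit per round of life,
discounted by a factor $\gamma\in(0,1)$, and earns nothing for a kill.

This game was formulated by Kehagias \cite{Kehagias}. It descends from the
three-player \emph{truel}, where abstention was discussed by Knuth \cite{Knuth}
and equilibria were studied by Kilgour \cite{Kilgour}; a many-player relative
without abstention appears in \cite{Nuel}. The main result of \cite{Kehagias}
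consists of five propositions on the Nash equilibria (NE) of the
duel.\footnote{Proposition numbers and comparisons refer to the arXiv version of
\cite{Kehagias}. We have not consulted the text of the journal version.} They
identify the two stationary NE and assert that, when deviations are punished by
perpetual shooting, never shooting is a NE, early shooting is a NE for $\gamma$
near one, late shooting is not a NE, and periodic shooting is a NE near certain
parameter values. The proofs treat each family separately, using payoff
equations, computer algebra and continuity arguments. We know of no other proof.

We derive all five propositions from one observation: \emph{a player's shot does
not change his risk in the current round, and it multiplies the probability of
every later exchange by $1-p_n$.} Apart from termwise comparisons, the proof
needs only geometric series and one numerical inequality. It also gives somewhat
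more: early shooting is a NE for every $\gamma\in(0,1)$, and the range for
periodic shooting is determined exactly. The statement on late shooting requires
that the shooting start after round one. This is implicit in the proof in
\cite{Kehagias}, and the statement is false without it.

The general tools are classical. Grim strategies go back to Friedman
\cite{Friedman}, and testing a path against a first deviation followed by
punishment is the method of Abreu \cite{Abreu}. Randomizing before play begins is
the idea of Kuhn \cite{Kuhn} and Aumann \cite{Aumann}. We prove the little that we
need, so no outside result is used.

Section \ref{sec02} recalls the rules and Section \ref{sec03} introduces the
strategies and the series. Section \ref{sec04} contains the equilibrium results
and their proofs. Section \ref{sec05} compares them with \cite{Kehagias}, and
Section \ref{sec06} concludes.

\section{The Game\label{sec02}}

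Throughout, $\gamma,p_1,p_2\in(0,1)$ and $\mathbb{N}=\{1,2,\dots\}$. Both players
are alive at time $0$. In each round $t\in\mathbb{N}$ which both enter alive, they
simultaneously choose between shooting (action $1$) and not shooting (action $0$).
A shot by $P_n$ kills the opponent with probability $p_n$, independently of
everything else; thus both may die in the same round. No shots are fired after the
round of the first death. A \emph{strategy} assigns a shooting probability to
every finite history, which includes the past actions of both players. It is
\emph{pure} if these probabilities are all $0$ or $1$.

Let $T_n$ be the round in which $P_n$ dies, with $T_n=\infty$ and
$\gamma^{\infty}=0$ if he survives. His total payoff is\footnote{In
\cite{Kehagias} a sole survivor receives his remaining income as a lump sum
$1/(1-\gamma)$, which gives the same total. The displayed identity is the familiar
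actuarial relation between a life annuity and a life insurance.}
\[
Q_n=\sum_{0\le t<T_n}\gamma^t=\frac{1-\gamma^{T_n}}{1-\gamma}.
\]
Maximizing $\mathbb{E}(Q_n)$ therefore means minimizing the \emph{loss}
\[
L_n=\mathbb{E}\left(\gamma^{T_n}\right)\ge 0.
\]
A pair of strategies is a NE if neither player can lower his loss by switching to
any other strategy, however randomized or history dependent.

\section{Some Strategies and Their Losses\label{sec03}}

\subsection{Sequences and Stationary Strategies}

Suppose that, while both are alive, $P_1$ and $P_2$ shoot in round $u$ with
probabilities $x_u$ and $y_u$ fixed in advance. Then $P_1$ dies in round $u$
exactly when nobody was hit earlier and $P_2$ hits him in that round. Hence
\begin{equation}
L_1=p_2\sum_{u=1}^{\infty}\gamma^u y_u\prod_{s=1}^{u-1}(1-p_1x_s)(1-p_2y_s).
\label{loss}
\end{equation}
A \emph{stationary} strategy is a constant sequence. The constant $0$ is the
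\emph{cooperating} strategy $\sigma^C$ and the constant $1$ is the
\emph{defecting} strategy $\sigma^D$.

\subsection{Replies to a Pure Strategy\label{replies}}

Against a pure strategy of $P_2$, \emph{it suffices to test deviations given by
sequences $x\in\{0,1\}^{\mathbb{N}}$.} Indeed, while both players are alive, the
history is determined by the past actions of $P_1$. So $P_1$ can carry out any
strategy by tossing his coins beforehand: he draws $x_1$, then draws $x_2$ as he
would if both survived round $1$, and so on, and follows $x$ until somebody dies.
His loss is thus an average of the losses of fixed sequences $x$. To each such $x$
the pure strategy of $P_2$ responds with a fixed sequence $y$, and (\ref{loss})
applies.

\subsection{Schedules and Grim Strategies}

A \emph{schedule} is a set $A\subseteq\mathbb{N}$. The \emph{grim strategy}
$\widetilde{\sigma}^A$ is to shoot exactly in the rounds of $A$ as long as the
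opponent has done the same, and to shoot in every round after his first departure
from $A$. The grim strategies of \cite{Kehagias} are the following, where
$K,M\in\mathbb{N}$.
\[
\begin{array}{lll}
\text{cooperating} & \widetilde{\sigma}^{C}: & A=\emptyset,\\
\text{early-shooting} & \widetilde{\sigma}^{DC(K)}: & A=\{1,\dots,K\},\\
\text{late-shooting} & \widetilde{\sigma}^{CD(K)}: & A=\{K,K+1,\dots\},\\
\text{periodic-shooting} & \widetilde{\sigma}^{P(M)}: & A=\{M+1,2(M+1),\dots\}.
\end{array}
\]

Let $r=(1-p_1)(1-p_2)$ be the probability that both shots of an exchange miss. If
$t_1<t_2<\cdots$ are the elements of $A$ greater than $t$ (possibly none), put
\begin{equation}
W_t=\sum_{j}\gamma^{t_j-t}r^{j-1},\qquad
W^D=\sum_{j=1}^{\infty}\gamma^{j}r^{j-1}=\frac{\gamma}{1-\gamma r}.
\label{W}
\end{equation}
These measure the danger remaining after round $t$, under the schedule and under
perpetual shooting respectively. Since $t_j-t\ge j$, we always have $W_t\le W^D$.

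\section{Nash Equilibria\label{sec04}}

We begin with stationary strategies.

\begin{proposition}\label{stationary}
\normalfont The stationary NE are exactly $(\sigma^C,\sigma^C)$ and
$(\sigma^D,\sigma^D)$.
\end{proposition}

\begin{proof}
Under $(\sigma^C,\sigma^C)$ both losses are zero, so this is a NE. If $y$ is a
positive constant, then (\ref{loss}) is strictly decreasing in every $x_s$. Taking
$y=1$ and using Section \ref{replies} and symmetry, we see that
$(\sigma^D,\sigma^D)$ is a NE. The same monotonicity shows that if one player
shoots with positive probability in a stationary NE, then his opponent shoots with
probability one, and therefore so does he.
\end{proof}

\noindent The next proposition handles all schedules at once.

\begin{proposition}\label{criterion}
\normalfont For every $A\subseteq\mathbb{N}$, the pair
$(\widetilde{\sigma}^A,\widetilde{\sigma}^A)$ is a NE if and only if
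\begin{equation}
W_t\le(1-p_n)W^D\qquad\text{for all }t\in\mathbb{N}\setminus A\text{ and }n\in\{1,2\}.
\label{test}
\end{equation}
\end{proposition}

\begin{proof}
Let $a$ be the indicator sequence of $A$ and let $P_2$ use $\widetilde{\sigma}^A$.
If $P_1$ conforms, then $x=y=a$. Suppose instead that he plays a sequence
$x\in\{0,1\}^{\mathbb{N}}$ which first differs from $a$ in round $t$. Then
$y_u=a_u$ for $u\le t$ and $y_u=1$ for $u>t$.

The terms $u\le t$ of (\ref{loss}) are the same in both cases. Divide the terms
$u>t$ by their common positive factor
\[
p_2\gamma^t(1-p_2a_t)\prod_{s<t}(1-p_1a_s)(1-p_2a_s).
\]
If $P_1$ conforms, their sum becomes $(1-p_1a_t)W_t$. If he deviates, it becomes
\[
(1-p_1x_t)\sum_{u>t}\gamma^{u-t}\prod_{t<s<u}(1-p_1x_s)(1-p_2)\ \ge\ (1-p_1x_t)W^D,
\]
with equality when $x_s=1$ for all $s>t$. Since $x_t=1-a_t$, no deviation starting
in round $t$ is profitable if and only if
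\[
(1-p_1)W_t\le W^D\quad\text{when }t\in A,\qquad
W_t\le(1-p_1)W^D\quad\text{when }t\notin A.
\]
The first inequality always holds, because $W_t\le W^D$. The second is
(\ref{test}) for $n=1$, and exchanging the players gives $n=2$.
\end{proof}

\noindent It remains to insert the four schedules.

\begin{proposition}\label{early}
\normalfont The pair $(\widetilde{\sigma}^{C},\widetilde{\sigma}^{C})$ is a NE,
and so is $(\widetilde{\sigma}^{DC(K)},\widetilde{\sigma}^{DC(K)})$ for every
$K\in\mathbb{N}$.
\end{proposition}

\begin{proof}
No shot is scheduled after a round $t\notin A$, so $W_t=0$ and (\ref{test}) holds.
\end{proof}

\begin{proposition}\label{late}
\normalfont For every $K\ge2$, the pair
$(\widetilde{\sigma}^{CD(K)},\widetilde{\sigma}^{CD(K)})$ is not a NE.
\end{proposition}

\begin{proof}
At $t=K-1\notin A$ we have $W_t=W^D$, so (\ref{test}) fails.
\end{proof}

\begin{proposition}\label{periodic}
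\normalfont For every $M\in\mathbb{N}$, the pair
$(\widetilde{\sigma}^{P(M)},\widetilde{\sigma}^{P(M)})$ is a NE if and only if
\begin{equation}
1-\gamma r\le(1-p_n)\left(1-\gamma^{M+1}r\right)\qquad\text{for }n\in\{1,2\}.
\label{range}
\end{equation}
In particular, it is a NE for every $M$ when $0.89\le\gamma\le0.91$ and
$p_1,p_2\le0.11$.
\end{proposition}

\begin{proof}
If $t\notin A$, the next scheduled round is $t+k$ for some $k\in\{1,\dots,M\}$,
and $W_t=\gamma^k/(1-\gamma^{M+1}r)$ by (\ref{W}). This is largest for $k=1$, so
(\ref{test}) is equivalent to (\ref{range}).

The right side of (\ref{range}) increases with $M$. For the last claim we may
therefore take $M=1$, when (\ref{range}) reads
$p_n(1-\gamma^2r)\le\gamma r(1-\gamma)$. In the stated range
$\gamma r\ge0.89^3>0.7$ and $\gamma^2r>0.6$, so
\[
p_n(1-\gamma^2r)<0.11\cdot0.4<0.7\cdot0.09<\gamma r(1-\gamma),
\]
as required.
\end{proof}

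\section{Some Additional Remarks\label{sec05}}

Let us check that the five propositions of \cite{Kehagias} have been recovered.

\begin{enumerate}
\item Proposition 4.1 of \cite{Kehagias} is our Proposition \ref{stationary}.

\item Propositions 4.2 and 4.3 of \cite{Kehagias} are contained in our Proposition
\ref{early}. The second asks for a threshold $\gamma_0\in(0,1)$, independent of
$K$, above which early shooting is a NE. Any $\gamma_0$ will do.

\item Proposition 4.4 of \cite{Kehagias} is our Proposition \ref{late}, and the
profitable deviation is the same: open fire in round $K-1$. It is stated there for
all $K\in\mathbb{N}$, but $K=1$ must be excluded, because
$\widetilde{\sigma}^{CD(1)}=\sigma^D$ and $(\sigma^D,\sigma^D)$ is a NE.

\item Proposition 4.5 of \cite{Kehagias} asserts that for each $M$ there is a
$\delta_M>0$ such that periodic shooting is a NE whenever
\[
\left|\gamma-\frac{9}{10}\right|<\delta_M,\qquad
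\left|p_n-\frac{1-e^{-M}}{10}\right|<\delta_M\quad(n=1,2).
\]
Since $0.06<(1-e^{-M})/10<0.1$, our Proposition \ref{periodic} gives this with
$\delta_M=1/100$ for all $M$. For $p_1=p_2$, the strict form of (\ref{range})
already occurs in Case II of the proof in \cite{Kehagias}. Our argument shows that
(\ref{range}) alone decides the matter, for unequal $p_1,p_2$ too, and that it
also rules out deviations which withhold a scheduled shot.
\end{enumerate}

Condition (\ref{range}) also qualifies the analogy with the repeated Prisoner's
Dilemma drawn in \cite{Kehagias}. In that game, patience makes cooperation easier
to enforce. Here, for fixed $M,p_1,p_2$, the two sides of (\ref{range}) tend to
$1-r$ and $(1-p_n)(1-r)$ as $\gamma\to1$. So grim periodic shooting is \emph{not}
a NE when $\gamma$ is close enough to one. The punishment merely brings forward
exchanges which were going to happen anyway, and a patient player accepts this in
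return for one unanswered shot.

\section{Conclusion\label{sec06}}

Once payoffs are expressed through the time of death, the equilibrium results of
\cite{Kehagias} follow from the monotonicity of the series (\ref{loss}) in a
player's own shots. The same comparison decides, for every common schedule,
whether grim strategies enforce it. The argument relies on two features of the
model: a kill carries no reward, and the first death ends all danger. It would be
interesting to find a comparable criterion for the variants proposed in
\cite{Kehagias}, with a killing payoff or with more than two players, where these
features are lost.

\end{document}
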